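\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\title{Small Trees Determine Perturbed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homomorphism numbers of small trees give a cheap graph embedding, but in the worst case they lose information about the graph. We show that the loss disappears under a very small random perturbation. Take any graph on $n$ vertices and flip each pair independently with probability $q$, where $(1+\varepsilon)\ln n/n\le q\le 1/2$. With high probability the result is determined, among all graphs, by the homomorphism numbers of trees with at most $(2+\varepsilon)\log_\alpha n$ vertices, where $\alpha=2.955\ldots$ is Otter's constant. It can be rebuilt from these numbers in polynomial time. The constant $2$ is optimal at every noise level, and the noise is optimal up to a constant factor. Under stronger noise we also find the threshold for patterns of bounded treewidth, for planar patterns, and for every other class of exponential growth that is closed under gluing at a vertex: the embedding becomes complete when its dimension reaches $n^{2+o(1)}$. The results extend to arbitrary vertex features and give a universality theorem for graph homomorphism convolutions of polynomial dimension.
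\end{abstract}

\section{Introduction}

\subsection{Background}

A standard way to learn from graphs is to map each graph to a vector and to train an ordinary model on the vectors. NT and Maehara~\cite{nt} proposed the vector
\[
\hom(\cF,G)=[\,\hom(F,G):F\in\cF\,],
\]
where $\hom(F,G)$ is the number of homomorphisms from a pattern $F$ to $G$. They showed that polynomials of this vector approximate the functions that are constant on graphs with equal vectors. The power of the method therefore depends on which graphs have equal vectors. Its cost depends on the number of patterns and on their treewidth.

\begin{problem}[Pattern Size Problem]
Let $\cF$ be a class of patterns, and let $\cF_k$ consist of its members with at most $k$ vertices, up to isomorphism. Given $G$, find the least $k$ such that $\hom(\cF_k,H)=\hom(\cF_k,G)$ implies $H\cong G$ for every graph $H$.
\end{problem}

We denote this number by $\kappa_\cF(G)$, and set it to $\infty$ if no $k$ works. By Lov\'asz's theorem~\cite{lovasz}, the set of all patterns with at most $n$ vertices determines an $n$-vertex graph. That embedding has exponential dimension, and its entries are hard to compute. The model GHC-Tree of~\cite{nt} instead uses the class $\cT$ of trees, truncated at a small size. It is fast, and it is competitive on benchmarks, although $\kappa_\cT$ is infinite already for the hexagon. This leads to the following question.

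\begin{question}\label{q}
Is there a polynomial-time homomorphism embedding that loses no information outside a fragile set of exceptional graphs? If so, how large must its patterns be?
\end{question}

\subsection{Small Trees as a Complete Embedding}

We make ``fragile'' precise by smoothed analysis~\cite{st}. An adversary chooses a graph $G_0$ on $n$ vertices, and then every pair of vertices is flipped between edge and non-edge with probability $q$. The case $q=1/2$ is the uniform random graph. At our smallest noise level only about $\frac12 n\ln n$ pairs are flipped. We answer Question~\ref{q} as follows.
\begin{itemize}
\item For every $G_0$ and $q\ge(1+\varepsilon)\ln n/n$, trees with at most
\[
(2+o(1))\log_\alpha n\approx 1.28\log_2 n
\]
vertices determine the perturbed graph with high probability. The embedding can be both computed and inverted in polynomial time (Theorem~\ref{thm:trees}). The constant cannot be lowered (Theorem~\ref{thm:lower}).
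\item For stronger noise, we determine $\kappa_\cF$ asymptotically for a wide family of classes, including every level of the treewidth hierarchy (Theorem~\ref{thm:classes}). The answer depends only on the number of patterns in the class.
\item The same patterns determine every assignment of vertex features, even one chosen after the perturbation. This gives a universality theorem for isomorphism-invariant functions (Theorem~\ref{thm:features}).
\end{itemize}

\subsection{Related Works}

\subsubsection{Worst-Case Expressive Power}

Patterns of treewidth at most $w$ distinguish the same graphs as the $w$-dimensional Weisfeiler--Leman test~\cite{dvorak,dgr}. Trees correspond to color refinement. These equivalences allow patterns of any size, and Lichter and Vinall-Smeeth~\cite{lv} show that a distinguishing pattern of treewidth $w$ may need size $2^{\Omega(n^{w/2})}$. Even with unrestricted patterns, no bound $cn$ with $c<1$ suffices for all graphs~\cite{nydl}. Deciding whether given homomorphism numbers are realized by a graph is computationally hard in general~\cite{bhrss}.

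\subsubsection{Random and Perturbed Graphs}

Babai, Erd\H{o}s and Selkow~\cite{bes} proved that color refinement identifies almost every graph. After work of Gaudio, R\'acz and Sridhar~\cite{grs}, Anastos, Kwan and Moore~\cite{akm} proved this for a perturbation of any graph with $q\ge(1+\varepsilon)\ln n/n$. Their theorem is the closest one to ours. It implies $\kappa_\cT(G)<\infty$, but it does not provide small trees.

For the uniform random graph, the numbers of walks of length at most three distinguish the vertices~\cite{vz}. The walk matrix, which lists the walks of length less than $n$ from each vertex, is nonsingular~\cite{ot} and so determines the graph~\cite{ls}. These are statistics of individual vertices, whereas a homomorphism number is a sum over all vertices. Together with Lemma~\ref{lem:decode} below, they give $\kappa_\cT(G)=O(n)$. M\"uller~\cite{muller} showed that almost every graph is determined by the counts of its subgraphs on $(\frac12+o(1))n$ vertices, and Farhadian~\cite{farhadian} lowered this to $3\log_2 n$. That bound uses all patterns of the given size, whose number is superpolynomial.

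\subsubsection{Sources of the Techniques}

Our decoder applies simultaneous diagonalization~\cite{lra} to connection matrices~\cite{fls}. It needs rooted homomorphism vectors that span $\mathbb{R}^n$, and the main work is to obtain them from only $n^{1+o(1)}$ patterns. Tensor products of perturbed vectors are known to be linearly independent in other settings~\cite{bcmv}. Here the difficulty is that all vectors are functions of one sparse perturbation. We overcome it with an anticoncentration inequality that rests on the proof of Chang's lemma~\cite{chang}. Lemma~\ref{lem:separate} follows the strategy of~\cite{akm}, namely expansion followed by anticoncentration of degree statistics. Lemma~\ref{lem:classseed} adapts an argument of Kolaitis and Kopparty~\cite{kk}, which uses the Cauchy--Schwarz method of~\cite{bns}.

\section{Graphs without Features}

\subsection{Definition}

All graphs are finite and simple. Let $G_0$ be a graph on $V=\{1,\dots,n\}$. We write $G\sim\mathbb{G}(G_0,q)$ if $G$ arises from $G_0$ by flipping each pair independently with probability $q$. The adjacency matrix of $G$ is $A$. We fix $0<\varepsilon<1$, and all probabilistic statements assume
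\begin{equation}\label{eq:q}
(1+\varepsilon)\frac{\ln n}{n}\le q\le\frac12
\end{equation}
unless another range is given. A statement holds \emph{whp} if its probability tends to $1$ for all admissible sequences $G_0=G_0(n)$ and $q=q(n)$.

A class $\cF$ of connected graphs is \emph{gluable} if it contains $K_1$ and $K_2$ and is closed under identifying a vertex of one member with a vertex of another, disjoint, member. Such a class contains all trees.

Glue $j$ members of $\cF_m$ to the $j$ vertices of a path. The resulting graph, together with the two ends of the path, determines the sequence of members. Hence
\begin{equation}\label{eq:chain}
|\cF_{jm}|\ge |\cF_m|^j/(jm)^2 .
\end{equation}
It follows that the \emph{growth constant} $\gamma=\lim_k|\cF_k|^{1/k}$ exists in $(1,\infty]$ and equals $\sup_k|\cF_k|^{1/k}$.

\begin{example}
Trees form a gluable class with growth constant $\alpha=2.955\ldots$~\cite{otter}. The connected graphs of treewidth at most $w$, for $w\ge1$, and the connected planar graphs are also gluable. Their growth constants are finite, as for every proper minor-closed class~\cite{afs}.
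\end{example}

We use two standard Fourier estimates. For a prime $p$, the \emph{bias} of an $\F_p$-valued random variable $Y$ is $|\E\, e^{2\pi \mathrm{i}Y/p}|$.
\begin{itemize}
\item[(F1)] If every nonzero linear form of a random vector in $\F_p^k$ has bias at most $\eta$, then each value of the vector has probability at most $p^{-k}+\eta$.
\item[(F2)] A sum of independent variables $Y_j$ has bias at most $\exp(-4p^{-2}\sum_j\Pr[Y_j\ne Y_j'])$, where $Y_j'$ is an independent copy of $Y_j$.
\end{itemize}
The first is Fourier inversion. For the second, the squared bias of $Y_j$ is $\E\cos(2\pi(Y_j-Y_j')/p)$, and $1-\cos(2\pi/p)\ge8/p^2$.

\subsection{Expressive Power: Main Theorems}

\begin{theorem}[Trees]\label{thm:trees}
Let $G_0$ be arbitrary, let $q$ satisfy \eqref{eq:q}, and let $G\sim\mathbb{G}(G_0,q)$. Put $k=\lfloor(2+\varepsilon)\log_\alpha n\rfloor$. Then whp $\kappa_\cT(G)\le k$, and a deterministic polynomial-time algorithm recovers $G$ up to isomorphism from $\hom(\cT_k,G)$. The algorithm is given neither $G_0$ nor $q$.
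\end{theorem}

This embedding has at most $n^{2+\varepsilon}$ entries. Each takes $O(k(n+|E(G)|))$ arithmetic operations by the usual dynamic program~\cite[Algorithm~1]{nt}.

\begin{theorem}[General Classes]\label{thm:classes}
Let $\cF$ be gluable with growth constant $\gamma<\infty$. Let $G_0$ be arbitrary, let $\exp(-(\ln n)^{1-\varepsilon})\le q\le1/2$, and let $G\sim\mathbb{G}(G_0,q)$. Then whp
\[
\kappa_\cF(G)=(2+o(1))\log_\gamma n .
\]
For $k=\lfloor(2+\varepsilon)\log_\gamma n\rfloor$, whp $G$ can be recovered up to isomorphism in polynomial time from the list of pairs $(F,\hom(F,G))$, $F\in\cF_k$.
\end{theorem}

At this threshold the number of patterns is $n^{2+o(1)}$ for every class. A richer class thus allows smaller patterns, but it does not change the exponent of the dimension.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\cF$ be gluable with growth constant $\gamma<\infty$, and assume \eqref{eq:q}. For every $G_0$, whp $\kappa_\cF(G)>(1-\varepsilon)\log_\gamma(n^2q)$. For all but a vanishing fraction of the graphs $G_0$ on $V$, whp $\kappa_\cF(G)>(2-\varepsilon)\log_\gamma n$.
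\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor(1-\varepsilon)\log_\gamma(n^2q)\rfloor$, so that $|\cF_k|\le(n^2q)^{1-\varepsilon}$. Graphs with $\kappa_\cF\le k$ are determined up to isomorphism by their vectors. The number of such graphs on $V$ is therefore at most
\[
n!\,(n^k+1)^{|\cF_k|}\le\exp\big(n\ln n+o(n^2q)\big).
\]
Whp at least $n^2q/4$ pairs are flipped, and each such outcome has probability at most $\exp(-\frac14n^2q\ln\frac1q)$. The quantity $n^2q\ln\frac1q$ is both $\Omega(n^2q)$ and $\Omega(n\ln^2n)$. This proves the first claim.

If $G_0$ is uniformly random, then so is $G$, for any $q$. The second claim now follows from the first, applied with $1/2$ and $\varepsilon/3$ in place of $q$ and $\varepsilon$, and Markov's inequality.
\end{proof}

\begin{example}\label{ex:hex}
The noise in Theorem~\ref{thm:trees} is optimal up to a constant factor. Let $G_0$ be a disjoint union of hexagons, and let $q\le\ln n/(7n)$. A given hexagon meets no flipped pair with probability at least $n^{-6/7-o(1)}$. By the second moment method, whp some hexagon meets none. Replacing it by two triangles changes the graph but no tree homomorphism number. Hence $\kappa_\cT(G)=\infty$.
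\end{example}

The rest of this section proves the upper bounds. Section~\ref{sec:decode} reduces them to two properties of rooted patterns, separation and spanning. Separation is proved in Section~\ref{sec:separate}, and spanning in Sections~\ref{sec:seed} and~\ref{sec:span}.

\subsection{Rooted Homomorphism Numbers and Decoding}\label{sec:decode}

Fix a gluable class $\cF$. A \emph{rooted pattern} $R$ is a member of $\cF$ with a distinguished vertex $o$. Its \emph{size} $|R|$ is the number of its other vertices. For later use we allow vertex weights $w\colon V\to(0,\infty)$, and put
\[
f_R(v)=\sum_{\substack{\pi\in\mathrm{Hom}(R,G)\\ \pi(o)=v}}\ \prod_{u\ne o}w(\pi(u)),
\qquad
\hom(R,(G,w))=\sum_{v\in V}w(v)f_R(v).
\]
The second quantity does not depend on the root, and it equals $\hom(R,G)$ when $w=1$.

Let $RR'$ be obtained by identifying the two roots. Let $R^+$ be obtained by attaching a new root to the old one by an edge. With $W=\mathrm{diag}(w)$ and entrywise products of vectors,
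\begin{equation}\label{eq:ops}
f_{RR'}=f_Rf_{R'},\qquad f_{R^+}=AWf_R .
\end{equation}
For $s,t\ge1$, we call $(G,w)$ \emph{$(s,t)$-certified} if
\begin{itemize}
\item the vectors $f_R$ with $|R|\le s$ span $\mathbb{R}^V$, and
\item for all $u\ne v$ there is an $S$ with $|S|\le t$ and $f_S(u)\ne f_S(v)$.
\end{itemize}
When no weights are mentioned, $w=1$.

\begin{lemma}[Decoding]\label{lem:decode}
Let $(G,w)$ be $(s,t)$-certified and let $k\ge2s+t+1$. Let $(H,w')$ have $n$ vertices, positive weights, and the same weighted homomorphism numbers from $\cF_k$. Then there is a weight-preserving isomorphism from $G$ to $H$.

In particular, if $w=1$ then $\kappa_\cF(G)\le k$. If also $\gamma<\infty$ and $k=O(\log n)$, then $G$ can be recovered up to isomorphism from these numbers in polynomial time.
\end{lemma}

\begin{proof}
Choose $R_1,\dots,R_n$ of size at most $s$ such that the matrix $M$ with columns $f_{R_i}$ is invertible. For $|S|\le t$ let $D_S=\mathrm{diag}(f_S)$. By \eqref{eq:ops}, the entries of
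\[
b=M^\top w,\qquad \Gamma=M^\top WM,\qquad \Gamma_S=M^\top WD_SM,\qquad \Gamma_+=M^\top WAWM
\]
are the homomorphism numbers of $R_i$, $R_iR_j$, $R_iR_jS$ and $R_iR_j^+$. All these patterns lie in $\cF_k$.

We have $\Gamma^{-1}\Gamma_S=M^{-1}D_SM$. Since the $f_S$ separate the vertices, the common eigenvectors of these matrices form exactly $n$ lines, spanned by the vectors $z_v=M^{-1}e_v$. For $z=\lambda z_v$ we have $z^\top\Gamma z=\lambda^2w(v)$ and $b^\top z=\lambda w(v)$. So $z_v$ is the only nonzero point of its line with $z^\top\Gamma z=b^\top z$. Finally,
\begin{equation}\label{eq:recover}
w(v)=b^\top z_v,\qquad A_{uv}=\frac{z_u^\top\Gamma_+z_v}{w(u)w(v)} .
\end{equation}

Form the matrix $M'$ for $(H,w')$ from the same patterns. It is square and gives the same invertible $\Gamma$, so it is invertible. The columns of $M'^{-1}$ are $n$ independent common eigenvectors with the same normalization. They are therefore the $z_v$ in some order, and \eqref{eq:recover} gives the isomorphism. In the unweighted case, the pattern $K_1$ forces $|V(H)|=n$.

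For the algorithm, form the Gram matrix $(\hom(RR',G))$ of all rooted patterns of size at most $s$. Any $n$ independent columns give suitable $R_1,\dots,R_n$. Looking up a glued pattern requires isomorphism tests on $O(\log n)$ vertices, which take time polynomial in $n$~\cite{bl}. There are polynomially many matrices $\Gamma^{-1}\Gamma_S$, and their eigenvalues are integers. Hence exact rational linear algebra finds the $z_v$ in polynomial time.
\end{proof}

For the rest of this section $w=1$. Let $L_s\subseteq\mathbb{Q}^V$ be the span of the $f_R$ with $|R|\le s$. For a prime $p$, let $\bar L_s\subseteq\F_p^V$ be the reduction of $L_s\cap\mathbb{Z}^V$ modulo $p$. These spaces increase with $s$ and contain the constants. By \eqref{eq:ops},
\begin{equation}\label{eq:filtration}
\bar L_s\,\bar L_{s'}\subseteq\bar L_{s+s'},\qquad A\bar L_s\subseteq\bar L_{s+1}.
\end{equation}
If $\bar L_s=\F_p^V$, then $L_s=\mathbb{Q}^V$.

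\subsection{Separating the Vertices}\label{sec:separate}

Put $J=\lceil2\ln n/\ln\ln n\rceil$. We first show that multiplication by $A$ quickly enlarges the support of every vector. This is the only step that needs the factor $1+\varepsilon$ in \eqref{eq:q}.

\begin{lemma}\label{lem:expand}
For every fixed prime $p$ there is $\delta>0$ such that whp the following holds. For every nonzero $y\in\F_p^V$ there is $0\le j\le J$ with $|\supp A^jy|\ge\delta n$.
\end{lemma}

\begin{proof}
It suffices to show that whp every $y$ with $1\le k=|\supp y|<\delta n$ satisfies
\[
|\supp Ay|\ge\min\{k\sqrt{\ln n},\ \delta n\}.
\]
Fix $y$. The entries $(Ay)(v)$ for $v\notin\supp y$ are independent. Let $1\le k'\le k$ with $k'q\le1/2$, and condition on all but $k'$ of the pairs between $v$ and $\supp y$. The value of $(Ay)(v)$ when none of these pairs is flipped differs from its value whenever exactly one is flipped. Hence
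\[
\Pr[(Ay)(v)\ne0]\ge\min\{(1-q)^{k'},\ k'q(1-q)^{k'-1}\}\ge k'q(1-k'q).
\]

Suppose that $kq\le\varepsilon/10$. Then $k=o(n)$. Taking $k'=k$, the expected number of nonzero entries outside $\supp y$ is at least $\mu=(1+\varepsilon/2)k\ln n$ for large $n$. By Chernoff's bound, there are fewer than $a=k\sqrt{\ln n}$ of them with probability at most
\[
e^{-\mu}(e\mu/a)^a\le n^{-(1+\varepsilon/3)k}.
\]
There are at most $(pn)^k$ choices of $y$, and the sum over $k\ge1$ tends to zero.

Suppose that $kq>\varepsilon/10$. The least $k'$ with $k'q>\varepsilon/10$ satisfies $k'q\le1/2$. So each entry outside $\supp y$ is nonzero with probability at least $\varepsilon/20$. If $\delta\le\varepsilon/80$, then fewer than $\delta n$ entries are nonzero with probability at most $e^{-\varepsilon n/320}$. There are at most $(ep/\delta)^{\delta n}$ choices of $y$, so a sufficiently small $\delta$ completes the proof.
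\end{proof}

\begin{lemma}[Separation]\label{lem:separate}
Whp, rooted trees of size at most $J+31$ separate all vertices of $G$.
\end{lemma}

\begin{proof}
Let $\deg^i$ be the entrywise $i$th power of the degree vector. The vector $A^j\deg^i$ equals $f_S$ for a rooted tree $S$ of size $i+j$. Fix $u\ne v$ and put $y_j=A^j(e_u-e_v)\in\mathbb{Z}^V$. We need $j\le J$ and $i\le31$ with $\langle y_j,\deg^i\rangle\ne0$.

Let $E_j=\bigcup_{h<j}\supp y_h$. For $j=0,1,\dots,J$ in turn, reveal all pairs that meet $E_j$; this determines $y_j$. Stop as soon as $|\supp y_j\setminus E_j|\ge\sqrt n$. On the event of Lemma~\ref{lem:expand} with $p=2$, the process stops for every choice of $u\ne v$, since otherwise $|E_{J+1}|\le(J+1)\sqrt n<\delta n$. It therefore suffices to bound the failure probability by $o(n^{-2})$, conditional on any history that stops.

Let such a history stop at $j$. Put $y=y_j$ and $V'=V\setminus E_j$. Then $|V'|\ge n-J\sqrt n$, and the pairs inside $V'$ still have their original independent distribution. Each nonzero entry of $y$ has absolute value at most $2n^J$, so it has $O(J)$ prime divisors in $[n^{1/10},2n^{1/10}]$. This interval contains $n^{1/10-o(1)}$ primes. By averaging, there are such a prime $P$ and a set $T\subseteq V'$ of $\lceil\sqrt n/2\rceil$ vertices on which $y$ is nonzero modulo $P$.

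Generate the pairs inside $V'$ in two rounds. First mark each pair with probability $2q$. Then decide each marked pair by a fair coin, and leave the other pairs as in $G_0$. After the first round, go through $T$ and try to join each vertex by marked pairs to $31$ unused vertices of $V'\setminus T$. At least $n/2$ vertices are always available, so each attempt succeeds with conditional probability $1-o(1)$. With probability $1-e^{-\Omega(\sqrt n)}$ we obtain at least $\sqrt n/4$ vertex-disjoint marked stars. Condition on everything except the coins of these stars.

Let $g(z)=\sum_{i=2}^{31}c_iz^i$ be a nonzero polynomial over $\F_P$, of degree $h$. The sum $\sum_{a\in V}y(a)g(\deg a)$ is a constant plus one independent term for each star. Consider the term of a star with center $a$, and take its mixed difference in $h$ of its coins. The leaves contribute nothing, because each depends on one coin and $h\ge2$. The difference is therefore $h!\,c_hy(a)\ne0$ in $\F_P$.

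So each term is a nonconstant function of $31$ fair coins. By (F2), the sum has bias $\exp(-\Omega(\sqrt n/P^2))=\exp(-\Omega(n^{3/10}))$. By (F1), the $30$ numbers $\langle y,\deg^i\rangle$, $2\le i\le31$, all vanish with probability at most $P^{-30}+\exp(-\Omega(n^{3/10}))=O(n^{-3})$.
\end{proof}

\subsection{Seeds}\label{sec:seed}

The spanning argument starts from a few rooted homomorphism vectors whose joint values are evenly distributed. From now on,
\[
N=\lfloor(\ln n)^{1/3}\rfloor .
\]
A matrix in $\F_p^{V\times i}$ is \emph{balanced} if the distribution of a uniformly chosen row is within total variation distance $1/16$ of the uniform distribution on $\F_p^i$.

Fix a prime $p$ and a number $\beta>1$. A \emph{seed of rate $\beta$} is a matrix $X\in\F_p^{V\times N}$, determined by $G$, which is whp balanced and whose columns lie in $\bar L_m$ for some deterministic $1\le m\le(1+o(1))\log_\beta N$.

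\begin{lemma}\label{lem:treeseed}
Assume \eqref{eq:q}. Fix $b\ge2$ and a prime $p>2b$. Then the class of trees has a seed of rate $\beta=|\cT_b|^{1/b}$ over $\F_p$.
\end{lemma}

\begin{proof}
List the rooted trees in which every vertex has at most $b$ children as $T_1,T_2,\dots$, in order of size. The construction behind \eqref{eq:chain}, applied to $\cT_b$ and rooted at an end of the path, produces trees of this kind. Hence $T_N$ has at most $(1+o(1))\log_\beta N$ vertices. Let the $i$th column of $X$ be $X_i=Af_{T_i}$ modulo $p$. It remains to prove that $X$ is whp balanced.

Splitting $T_i$ at its root gives $f_{T_i}\equiv\mu_i(X_1,\dots,X_{i-1})$ for a monomial $\mu_i$ of degree at most $b$. A rooted tree is determined by its multiset of branches, so these monomials are distinct.

Fix $i\le N$ and a deterministic matrix $Z\in\F_p^{V\times i}$ whose first $i-1$ columns form a balanced matrix. For $i=1$ this condition is empty. We claim that, uniformly in $i$ and $Z$,
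\begin{equation}\label{eq:point}
\Pr[(X_1,\dots,X_i)=Z]\le p^{-in}e^{o(n)}.
\end{equation}
Let $H$ be the deterministic matrix with columns $\mu_1(Z),\dots,\mu_i(Z)$. The event in \eqref{eq:point} implies $AH=Z$.

For nonzero $c\in\F_p^i$, the vector $Hc$ is a nonzero polynomial of degree less than $p/2$ in the first $i-1$ columns of $Z$. By the Schwartz--Zippel lemma and balance, it has at least $n/4$ nonzero entries. A random set of $\lceil n/N^{3/2}\rceil$ vertices, say $B$, contains at least $|B|/8$ of these entries except with probability $e^{-|B|/32}$. Since $p^Ne^{-|B|/32}<1$, we can fix one $B$ that does so for all nonzero $c$.

Condition on all pairs except those between $B$ and $V\setminus B$. The rows of $AH$ indexed by $V\setminus B$ are now independent. By (F2), every nonzero linear form of such a row has bias at most
\[
\exp(-q|B|/(2p^2))\le\exp(-N^{3/2}/(2p^2)).
\]
By (F1), each row takes its prescribed value with probability at most $(1+o(1))p^{-i}$. As $N|B|=o(n)$, this proves \eqref{eq:point}.

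By Hoeffding's inequality and a union bound over the subsets of $\F_p^i$, the fraction of unbalanced matrices in $\F_p^{V\times i}$ is at most $2^{p^i}e^{-n/128}=e^{-n/128+o(n)}$. By \eqref{eq:point}, the probability that $i$ is the first index with $(X_1,\dots,X_i)$ unbalanced is at most $e^{-n/128+o(n)}$. Summing over $i\le N$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:classseed}
Under the assumptions of Theorem~\ref{thm:classes}, the class $\cF$ has a seed of rate $\gamma$ over $\F_2$.
\end{lemma}

\begin{proof}
Let $m$ be least with $|\cF_m|\ge N$. Then $m=(1+o(1))\log_\gamma N=O(\ln\ln n)$. Choose $N$ distinct members of $\cF_m$ and root them arbitrarily.

For a connected rooted graph $Q$, let $g_Q(v)$ count the subgraphs of $G$ that contain $v$ and, when rooted at $v$, are isomorphic to $Q$. Sorting homomorphisms by their images gives $f_R=\sum_Qc_{RQ}\,g_Q$, with integers $c_{RQ}$ that do not depend on $G$. Here $c_{RR}>0$, and every other $Q$ that occurs has fewer vertices than $R$. So the coefficient vectors of our $N$ patterns are linearly independent.

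Take a basis of the lattice of all integer vectors in their rational span. This basis stays independent modulo $2$: if a nonempty sum of basis vectors had only even entries, half of it would lie in the lattice. Let $h_1,\dots,h_N\in L_{m-1}\cap\mathbb{Z}^V$ be the corresponding combinations of the $g_Q$. We let $X_i=Ah_i$ modulo $2$, which lies in $\bar L_m$.

Fix a nonempty $I\subseteq\{1,\dots,N\}$ and put $h=\sum_{i\in I}h_i$. Then $h\equiv\sum_{Q\in\mathcal Q}g_Q$ modulo $2$, for a nonempty deterministic family $\mathcal Q$ of graphs with at most $m$ vertices. Fix also $u\ne v$. We bound the bias of
\[
\Pi=(Ah)(u)+(Ah)(v)=\sum_{a\in V}(A_{ua}+A_{va})h(a)\pmod 2 .
\]

Let $Q^*\in\mathcal Q$ have the largest number of edges, say $\ell-1$. Place $k=\lfloor(n-2)/m\rfloor$ vertex-disjoint copies $Q_1,\dots,Q_k$ of $Q^*$ in the complete graph on $V\setminus\{u,v\}$, with roots $a_1,\dots,a_k$. Call the edges of the $Q_j$ and the pairs $ua_j$ \emph{free}, and condition on all other pairs.

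Now $\Pi$ is a multilinear polynomial of degree at most $\ell$ in the free entries of $A$. A term with $\ell$ distinct free variables must consist of some $A_{ua_j}$ and a connected graph that contains $a_j$ and has $\ell-1$ free edges other than $ua_j$. This graph can only be $Q_j$. Thus
\[
\Pi=\sum_{j=1}^k\prod_{i=1}^{\ell}\xi_{j,i}+(\text{terms of degree less than }\ell),
\]
where $\xi_{j,1},\dots,\xi_{j,\ell}$ are the entries of $A$ at $ua_j$ and at the edges of $Q_j$.

Divide the variables into $\ell$ groups according to $i$, and apply the Cauchy--Schwarz inequality once for each group. This bounds $|\E(-1)^\Pi|^{2^\ell}$ by $\E(-1)^{\Pi^*}$. Here $\Pi^*$ is the sum of $\Pi$ over the $2^\ell$ ways of taking each group from $\xi$ or from an independent copy $\xi'$. Monomials that miss a group cancel, so $\Pi^*=\sum_j\prod_i(\xi_{j,i}+\xi'_{j,i})$. Each factor equals $1$ with probability $2q(1-q)\in[q,1/2]$. Therefore
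\[
|\E(-1)^\Pi|\le\exp\big(-k(q/2)^\ell\big)=\exp\big(-n^{1-o(1)}\big),
\]
since $\ell\le m^2$ and $\ln(1/q)\le(\ln n)^{1-\varepsilon}$.

The Fourier coefficient at $I$ of the row distribution of $X$ is $\frac1n\sum_v(-1)^{(Ah)(v)}$. We have shown that its expected square is at most $2/n$. The squared total variation distance from uniform is at most the sum of the squares of these coefficients. Its expectation is thus at most $2^{N+1}/n=o(1)$, and $X$ is whp balanced.
\end{proof}

\subsection{From a Seed to a Spanning Set}\label{sec:span}

A seed depends on the same noise that we want to use again. We will handle this by a union bound over all $p^{nN}$ possible seeds, which requires very strong anticoncentration.

A random vector $\psi$ in a finite-dimensional $\F_p$-space is \emph{$M$-spread} if $\Pr[\psi\in U]\le(\dim U)/M$ for every subspace $U$. A uniform choice among $M$ independent vectors is $M$-spread, and so is any mixture of such choices.

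\begin{lemma}\label{lem:lo}
Let $0<\theta<1/2$. Let $\psi_1,\dots,\psi_k$ be independent $M$-spread vectors, where $M\ge3k\theta^{-4}$. Then every value of $\psi_1+\dots+\psi_k$ has probability at most $(2\theta)^{k/2}$.
\end{lemma}

\begin{proof}
For an additive character $\chi$, let $g_j(\chi)=\prod_{i\le j}|\E\chi(\psi_i)|^2$, and let $a_j$ be the average of $g_j$ over all characters. Then $1=a_0\ge a_1\ge\dots\ge a_k$. By Parseval's identity, $a_k$ is the sum of the squared probabilities of the values of the sum. So it suffices to show $a_k\le(2\theta)^k$. Suppose that this fails.

Fix $j<k$. Let $\rho$ be the distribution on characters whose density with respect to the uniform distribution is $g_j/a_j$. This density is at most $\theta^{-k}$. Put
\[
\Sigma=\{z:\E_{\chi\sim\rho}\operatorname{Re}\chi(z)>\theta\},
\]
and let $z_1,\dots,z_b\in\Sigma$ be a basis of its span. For a uniform character $\chi$, the variables $\operatorname{Re}\chi(z_i)$ are independent, have mean zero, and lie in $[-1,1]$. Jensen's inequality and Hoeffding's lemma give
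\[
e^{b\theta^2}\le\E_{\chi\sim\rho}\exp\Big(\theta\sum_{i=1}^b\operatorname{Re}\chi(z_i)\Big)\le\theta^{-k}e^{b\theta^2/2}.
\]
Hence $b\le2k\theta^{-2}\ln(1/\theta)\le2k\theta^{-3}$.

Let $\psi,\psi'$ be independent copies of $\psi_{j+1}$. Given $\psi'$, the event $\psi-\psi'\in\Sigma$ puts $\psi$ in a subspace of dimension at most $b+1$. Therefore
\[
\frac{a_{j+1}}{a_j}=\E_{\psi,\psi'}\,\E_{\chi\sim\rho}\operatorname{Re}\chi(\psi-\psi')\le\theta+\frac{b+1}{M}\le2\theta .
\]
Multiplying over $j$ gives $a_k\le(2\theta)^k$, a contradiction.
\end{proof}

\begin{proposition}[Spanning]\label{prop:span}
Assume \eqref{eq:q}. If a gluable class has a seed of rate $\beta$, then whp $L_s=\mathbb{Q}^V$ for some deterministic $s\le(1+o(1))\log_\beta n$.
\end{proposition}

\begin{proof}
Let $X$, $p$ and $m$ belong to the seed, and take $\delta$ from Lemma~\ref{lem:expand}. We will find $s_0\le(1+o(1))\log_\beta n$ such that whp
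\begin{equation}\label{eq:heavy}
\text{no }y\in\F_p^V\text{ with }|\supp y|\ge\delta n\text{ is orthogonal to }\bar L_{s_0}.
\end{equation}
This suffices. If $y\ne0$ is orthogonal to $\bar L_{s_0+J}$, then by \eqref{eq:filtration} and the symmetry of $A$, each $A^jy$ with $j\le J$ is orthogonal to $\bar L_{s_0}$. Lemma~\ref{lem:expand} then contradicts \eqref{eq:heavy}. So $\bar L_{s_0+J}=\F_p^V$, and $J=o(\ln n)$.

\medskip\noindent\emph{Step 1: parameters.}
Let $\Delta=\lceil(\ln\ln n)^2\rceil$. For $z\in\F_p^N$, let $\omega(z)\in\F_p^K$ list all square-free monomials of degree at most $\Delta$ in the last $\lfloor N/2\rfloor$ coordinates of $z$. Put
\[
D=\lceil K/4\rceil,\qquad \theta=\tfrac12e^{-N^2}.
\]
Let $r$ be least with $D^r\ge3n\theta^{-4}$, and let $\ell$ be least with $p^\ell\ge4r$. Since $\ln\Delta=o(\ln N)$ and $N^2=o(\ln n)$,
\[
\ln D=(1+o(1))\Delta\ln N,\qquad r=(1+o(1))\frac{\ln n}{\Delta\ln N},\qquad \ell=O(\ln\ln n)=o(\Delta).
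\]
In particular, $\ell\le N/2$ for large $n$. We set
\[
s_0=pm+r\big(1+m(\Delta+p\ell)\big)=(1+o(1))\frac{m\ln n}{\ln N}\le(1+o(1))\log_\beta n .
\]

\medskip\noindent\emph{Step 2: a representation of the noise.}
Let $\lambda=\ln n/n$. Since $e^{-2\lambda}\ge1-2q$, there is $q'\in[0,1/2]$ with $1-2q=e^{-2\lambda}(1-2q')$. We generate $G$ by first flipping each pair with probability $q'$, and then \emph{toggling} each pair an independent Poisson$(\lambda)$ number of times.

Given disjoint sets $U_1,\dots,U_r\subseteq V$, call a vertex $v$ outside their union \emph{active} if, for every $i$, there is at least one toggle between $v$ and $U_i$. Let $\mathcal E$ be the following event: for all such families with $|U_i|\ge n/(32pr)$, fewer than $\delta n/(2p)$ vertices outside the union are inactive. For a fixed family, these vertices are inactive independently. Hence $\mathcal E$ fails with probability at most
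\[
(r+1)^n\,2^n\,\big(r\,e^{-\ln n/(32pr)}\big)^{\delta n/(2p)} .
\]
This tends to zero, because $\ln r\le\ln\ln n$ and $(\ln n)/r=\Theta((\ln\ln n)^3)$.

\medskip\noindent\emph{Step 3: independent blocks.}
Fix a deterministic balanced matrix $Z\in\F_p^{V\times N}$, with rows $Z(v)$, and a deterministic vector $y$ with $|\supp y|\ge\delta n$. Choose $a\in\F_p$ such that
\[
S=\{v\in\supp y: Z(v)_1=a\}
\]
has at least $\delta n/p$ elements.

Let $\nu=n/p^N$. Call a point of $\F_p^N$ \emph{rich} if at least $\nu/2$ rows of $Z$ are equal to it. By balance, at least $7/8$ of the points are rich. A \emph{cell} is a subset of $\F_p^N$ obtained by fixing the first $\ell$ coordinates. In at least $3/4$ of the cells, at least half of the points are rich. At least half of the cells have first coordinate different from $a$. Since $p^\ell\ge4r$, we can choose distinct cells $C_1,\dots,C_r$ with both properties.

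We claim that any set containing at least a quarter of a cell contains $D$ points with linearly independent vectors $\omega$ (compare~\cite{nw}). The $K$ monomials are independent functions on the cell, so some $K$ points of the cell have independent vectors $\omega$. A translation of the cell acts on $\omega$ by an invertible linear map, so every translate of these $K$ points has the same property. A random translate has on average at least $K/4$ points in the given set. This proves the claim.

Using the claim, greedily remove disjoint independent $D$-sets from the rich points of $C_i$ until they cover at least a quarter of $C_i$. For each covered point, choose $\lceil\nu/2\rceil$ vertices with that row. We obtain a set $U_i\subseteq\{u:Z(u)\in C_i\}$ with
\[
|U_i|\ge\frac{p^{N-\ell}}4\cdot\frac\nu2=\frac n{8p^\ell}\ge\frac n{32pr}.
\]
It is partitioned into \emph{blocks} of $D$ vertices, and within each block the vectors $\omega(Z(u))$ are linearly independent. All these choices depend only on $Z$ and $y$.

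\medskip\noindent\emph{Step 4: tensor features.}
For $v\in V$ define
\[
Y_i(v)=\sum_{u:\,Z(u)\in C_i}A_{vu}\,\omega(Z(u)),
\qquad
\psi_v=\bigotimes_{i=1}^r\big(1,Y_i(v)\big).
\]
The indicator that a coordinate takes a given value is a polynomial of degree $p-1$. So if $X=Z$, then by \eqref{eq:filtration} each coordinate of $Y_i$, as a function of $v$, lies in $\bar L_{1+m(\Delta+p\ell)}$. Each coordinate of $v\mapsto1[Z(v)_1=a]\,\psi_v$ then lies in $\bar L_{s_0}$.

Consequently, if $X=Z$, the event $\mathcal E$ holds, and $y$ is orthogonal to $\bar L_{s_0}$, then
\begin{equation}\label{eq:bad}
\sum_{v\in S}y(v)\psi_v=0\quad\text{and}\quad S\text{ has at least }\delta n/(2p)\text{ active vertices}.
\end{equation}
We bound the probability of \eqref{eq:bad} without conditioning on $X=Z$ or on $\mathcal E$.

For each $v\in S$ and each $i$, reveal the number of toggles between $v$ and $U_i$. This determines which vertices of $S$ are active. Given these numbers, the endpoints of the toggles in $U_i$ may be drawn as independent uniform elements. Condition on all remaining randomness except the endpoint $u_{v,i}\in U_i$ of the first toggle, for each active $v\in S$ and each $i$.

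No vertex of $S$ has its row in any $C_i$. Hence, for active $v\in S$, the vector $\psi_v$ depends only on $u_{v,1},\dots,u_{v,r}$, and for inactive $v\in S$ it is fixed. In particular, these vectors are independent. For active $v$,
\[
Y_i(v)=c_{v,i}+\sigma_v(u_{v,i})\,\omega(Z(u_{v,i})),
\]
where the vector $c_{v,i}$ and the signs $\sigma_v(u)=\pm1$ are fixed by the conditioning. The sign records whether one more toggle of $vu$ adds or deletes the edge.

As $u_{v,i}$ runs through a block, the $D$ vectors $(1,Y_i(v))$ are linearly independent. Indeed, the coefficients of a relation sum to zero, so $c_{v,i}$ cancels and a relation among the $\omega(Z(u))$ remains. Given the blocks containing $u_{v,1},\dots,u_{v,r}$, the tensor $\psi_v$ is therefore uniform on $D^r$ independent vectors. Thus $y(v)\psi_v$ is $D^r$-spread. Since $D^r\ge3n\theta^{-4}$, Lemma~\ref{lem:lo} shows that \eqref{eq:bad} has probability at most
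\[
(2\theta)^{\delta n/(4p)}=\exp\big(-\delta N^2n/(4p)\big).
\]

\medskip\noindent\emph{Step 5: the union bound.}
There are at most $p^{nN+n}$ pairs $(Z,y)$. Since $N\to\infty$, whp \eqref{eq:bad} holds for none of them. Whp $X$ is balanced and $\mathcal E$ holds as well. This proves \eqref{eq:heavy}.
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Since $|\cT_b|^{1/b}\to\alpha$, we can fix $b$ such that $\beta=|\cT_b|^{1/b}$ satisfies $2/\ln\beta\le(2+\varepsilon/2)/\ln\alpha$. By Lemma~\ref{lem:treeseed}, Proposition~\ref{prop:span} and Lemma~\ref{lem:separate}, whp $G$ is $(s,t)$-certified with
\[
s\le(1+o(1))\log_\beta n,\qquad t=J+31=o(\ln n).
\]
Then $2s+t+1\le k$ for large $n$, and Lemma~\ref{lem:decode} applies. The algorithm reads $n$ from $\hom(K_1,G)$ and uses $t=J+31$ and $s=\lfloor(k-t-1)/2\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
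Use Lemma~\ref{lem:classseed} in place of Lemma~\ref{lem:treeseed}. Lemma~\ref{lem:separate} still applies because $\cF$ contains all trees. So whp $G$ is $(s,t)$-certified with $2s+t+1\le(2+o(1))\log_\gamma n$. Lemma~\ref{lem:decode} gives the upper bound and the algorithm. Since $q=n^{-o(1)}$, Theorem~\ref{thm:lower}, applied with arbitrarily small $\varepsilon$, gives the matching lower bound.
\end{proof}

\section{Graphs with Features}

\subsection{Definition}

A \emph{featured graph} is a pair $(G,x)$ with $x\colon V(G)\to[0,1]^d$. Isomorphisms of featured graphs must preserve $x$. For an encoder $\phi\colon[0,1]^d\to(0,\infty)$, the \emph{$(F,\phi)$-convolution} of NT and Maehara~\cite{nt} is
\[
\hom(F,G,x;\phi)=\hom(F,(G,\phi\circ x)).
\]
One encoder is shared by all vertices of the pattern. For a set $\Phi$ of encoders, $\hom(\cF_k,G,x;\Phi)$ is the vector of all convolutions with $F\in\cF_k$ and $\phi\in\Phi$. We use the $d+1$ affine encoders
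\[
\Phi_\tau=\{\,1,\ 1+\tau z_1,\ \dots,\ 1+\tau z_d\,\},
\]
where $z_1,\dots,z_d$ are the coordinates of $[0,1]^d$.

\subsection{Universality Theorem}

\begin{theorem}\label{thm:features}
Take the class $\cF$, the size $k$ and the noise range from Theorem~\ref{thm:trees} (with $\cF=\cT$) or from Theorem~\ref{thm:classes}. There are a set $\mathcal C_n$ of graphs on $V$ and a number $\tau=\tau_n>0$, both independent of $G_0$ and $q$, with the following properties.
\begin{enumerate}
\item[(a)] Whp $G\sim\mathbb{G}(G_0,q)$ belongs to $\mathcal C_n$.
\item[(b)] For every $G\in\mathcal C_n$ and every $x$, the vector $\hom(\cF_k,G,x;\Phi_\tau)$ determines $(G,x)$ up to isomorphism among all featured graphs. This vector has at most $(d+1)n^{2+\varepsilon}$ entries.
\item[(c)] Every real isomorphism-invariant function of $(G,x)$ that is continuous in $x$ can be approximated arbitrarily well by polynomials of this vector, uniformly over $G\in\mathcal C_n$ and all $x$.
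\end{enumerate}
\end{theorem}

\begin{proof}
Let $t=J+31$ and $s=\lfloor(k-t-1)/2\rfloor$, and let $\mathcal C_n$ be the set of $(s,t)$-certified graphs on $V$ (empty if $s<1$). We proved (a) above.

Being certified is an open condition on the weights, since it is witnessed by a nonzero determinant and finitely many nonzero differences. As $\mathcal C_n$ is finite, there is $\tau>0$ such that $(G,w)$ is $(s,t)$-certified for all $G\in\mathcal C_n$ and $w\in[1,1+\tau]^V$.

Suppose that $(H,x')$ has the same convolutions as $(G,x)$. The encoder $1$ gives $H\cong G$. For each $i$, Lemma~\ref{lem:decode} with $w=1+\tau x_i$ gives an isomorphism $G\to H$ that carries $x_i$ to $x'_i$. Rooted homomorphism numbers separate the vertices of $G$, so $G$ has no nontrivial automorphism. These isomorphisms therefore coincide, which proves (b).

For (c), choose one graph from each isomorphism class in $\mathcal C_n$. The featured graphs on these representatives form a finite disjoint union of cubes. The convolutions are continuous on this compact space, and they separate its points by (b). The Stone--Weierstrass theorem finishes the proof.
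\end{proof}

\section{Conclusion}

After about $\frac12n\ln n$ random flips, any graph is whp determined by a tree embedding of dimension $n^{2+o(1)}$. The embedding can be computed and inverted in polynomial time, and its exponent is optimal. In this smoothed sense, the tree convolution of~\cite{nt} is both efficient and universal.

The results are asymptotic, and the error terms decay slowly. They use exact homomorphism numbers. We make no claim about stability under rounding, and the constant $\tau$ in Theorem~\ref{thm:features} may be very small. Cycles do not form a gluable class, so the cycle embedding of~\cite{nt} is not covered.

Two quantitative questions remain. For a particular $G_0$ and sparse noise, our bounds on $\kappa_\cT$ may differ by a factor of up to two; it is natural to ask whether $\log_\alpha(n^2q)$ is the truth when $G_0$ is empty. Also, Theorem~\ref{thm:trees} and Example~\ref{ex:hex} do not settle the least constant $c$ for which noise $c\ln n/n$ suffices.

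\end{document}
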